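# The Cost of Enforcing Dissipativity on a Neural Koopman Model with a Fixed Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost when a learned lifted linear (Koopman) model of a dissipative nonlinear system is made dissipative without retraining its encoder. Suppose that the storage function, the encoder and the output are bounded on an invariant domain, and that the inputs range over a ball. Suppose also that the quadratic supply rate is concave in the output and admits some strictly dissipative model. We show that one semidefinite program turns any model with small uniform one-step error $\epsilon$ into a strictly dissipative model with error $O(\epsilon^{1/2}\ln^{1/4}(1/\epsilon))$. If the system has a fixed input-strictness margin, the error is $O(\epsilon^{2/3})$. The constants depend neither on the lifting dimension nor on any Lipschitz constant. Both powers of $\epsilon$ are optimal in the worst case, already for single-input passive systems with the identity encoder.

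## I. Introduction

Koopman models describe a nonlinear system by linear dynamics in learned coordinates. If the system is known to be dissipative, a model intended for control design should be dissipative too. Xu, Sivaranjani and Gupta [1] obtain such models in two stages. They train a neural encoder and a linear model without constraints, then freeze the encoder and perturb the system matrices until a dissipation inequality holds. They remark that an accurate model of a dissipative system is expected to need only a small perturbation, so that its validation error should stay low.

This expectation is not easy to justify. The repaired model needs a storage function that is quadratic in the learned coordinates and valid for all lifted states and all inputs. The true storage function may be unrelated to these coordinates, and it constrains only bounded inputs. Moreover, an accurate one-step model may be strongly unstable, so its long trajectories need not resemble those of the system.

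In this paper, we ask: *if the first stage has one-step error $\epsilon$, how small can the error be after the second stage?* Under the boundedness assumptions of Section II, we show that the worst-case answer for small $\epsilon$ is
$$\epsilon^{2/3}+\min\{\sqrt\epsilon,\ \epsilon/\nu\},$$
where $\nu\ge0$ is the input-strictness margin of the system. This is exact up to constants and a factor of at most $\sqrt{\ln(1/\epsilon)}$ in the second term. The upper bound holds for any number of inputs, outputs and observables. The lower bound holds for single-input single-output supply rates, such as passivity, and all sufficiently small margins. Thus the expectation of a low validation error is correct uniformly in the lifting dimension, but the loss cannot be bounded by a uniform constant factor.

There are many methods for imposing stability or dissipativity on linear and lifted models [2]–[5]. The closest accuracy guarantees that we know are of three kinds. First, [6] bounds the final error by the size of the perturbation, assuming feasibility. Similarly, [7] fixes the storage matrix and bounds the error by the unconstrained error plus a structural bias, whose size is left open. Second, [8] transfers dissipativity between a system and its approximation under a bound on their input-output distance, which a one-step fit does not supply. Third, [9] gives statistical error bounds for a stabilizing projection when the true system is linear and stable. To our knowledge, no earlier result bounds the second-stage error a priori for an arbitrary encoder, or shows that a fractional power is unavoidable.

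Our arguments draw on several known ideas. Computing a stabilizing perturbation as an optimal feedback gain is due to [9], [10]. The game that we use is the standard one from $H_\infty$ control [11]. Our passage from a nonlinear to a linear feedback is in the spirit of [12], with the added difficulty that amplitudes must be controlled. It uses correlation with a random excitation, a classical identification device. One lower bound combines determinants with character sums, as do the lower bounds in Schäffer's problem on inverse matrices [13], [14]. The theorem of [1] on transferring dissipativity from the model to the system goes in the opposite direction and is not used.

Section II fixes the setting, and Section III states the results and the algorithm. Section IV describes two worst-case systems. Proofs are collected in the Appendix.

**Notation:** $A'$ is the transpose of $A$, and inequalities between symmetric matrices are in the semidefinite order. We write $\|\cdot\|$ for the Euclidean norm of a vector or finite sequence and for the induced matrix norm, and $\|z\|_P^2=z'Pz$. The standard basis vectors are $e_j$, and $a/0=\infty$ for $a>0$.

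## II. Preliminaries

Consider the system
$$\Sigma_{nl}:\quad x^+=f(x,u),\qquad y=g(x,u)\in\mathbb R^p,$$
where $f:\mathcal X\times\mathcal U\to\mathcal X$, the set $\mathcal X$ is nonempty, and $\mathcal U$ is the closed unit ball of $\mathbb R^m$. In particular, $\mathcal X$ is forward invariant. Fix an encoder $\phi:\mathcal X\to\mathbb R^N$ and a supply rate
$$w(y,u)=y'Qy+2y'Su+u'Ru,\qquad Q\le0,\quad R=R'.$$

**Assumption 1.** The norms of $\phi(x)$, $g(x,u)$, $Q$, $S$ and $R$ are at most $1$. There are a margin $\nu\in[0,1]$ and a storage function $V:\mathcal X\to[0,1]$ such that, on $\mathcal X\times\mathcal U$,
$$V(f(x,u))-V(x)\le w(g(x,u),u)-\nu\|u\|^2. \tag{1}$$

Any finite bounds reduce to these by rescaling. We assume no continuity and no relation between $V$ and $\phi$.

A *model* $M=(A,B,C,D)$ is the lifted system $z^+=Az+Bu$, $\tilde y=Cz+Du$. Its *error* is
$$e(M)=\sup_{\mathcal X\times\mathcal U}\max\big\{\|\phi(f(x,u))-A\phi(x)-Bu\|,\ \|g(x,u)-C\phi(x)-Du\|\big\}.$$
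This is the uniform version of the dynamic and prediction losses of [1]. The reconstruction loss does not change in the second stage. We measure errors rather than distances between parameters because $A$ can be arbitrary off the span of $\phi(\mathcal X)$.

**Definition 1.** The model $M$ is *dissipative* if there are $P>0$ and $\rho,\mu\ge0$ such that, for all $z\in\mathbb R^N$ and $u\in\mathbb R^m$,
$$\|Az+Bu\|_P^2-\|z\|_P^2\le w(Cz+Du,u)-\rho\|z\|^2-\mu\|u\|^2. \tag{2}$$
It is *strictly dissipative* if one can take $\rho,\mu>0$.

**Assumption 2.** There are a matrix $D_0$ and $\alpha>0$ with $w(D_0u,u)\ge\alpha\|u\|^2$ for all $u$.

Setting $z=0$ in (2) shows that no strictly dissipative model exists without Assumption 2. It holds with $D_0=I$ for passivity and $D_0=0$ for finite $\mathcal L_2$ gain.

## III. The Cost of Enforcing Dissipativity

### A. Accuracy Guarantee for the Dissipative Model

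Throughout, let $L=\ln(1/\epsilon)$ and $\bar\epsilon=\epsilon\sqrt L$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $e(M)\le\epsilon$ with $0<\epsilon\le10^{-7}$. There are a symmetric matrix $0<G<I$ and $t\in[0,1)$ such that*
$$\hat M=\big(GA,\ GB,\ (1-t)C,\ (1-t)D+tD_0\big) \tag{3}$$
*is strictly dissipative and*
$$e(\hat M)\le7\epsilon^{2/3}+c_0\min\{\sqrt{\bar\epsilon},\ \bar\epsilon/\nu\}, \tag{4}$$
*where $c_0=\max\{430,\,2(1+\|D_0\|)/\alpha\}$. If $\nu>\sqrt{\bar\epsilon}$, one can take $t=0$.*

**Remark 1.** The bound does not involve $N$, $\|A\|$, $\|C\|$ or the conditioning of the encoder. The numerical constants are not optimized, and the theorem should be read as a statement about rates.

The idea is to view the residual of the model as a control input. It is a nonlinear feedback of amplitude $\epsilon$ that makes the linear model behave like the true system, and hence dissipatively. We excite the true system randomly, reset it at rate $q$, and correlate the response with the excitation. This yields a small control that makes the model, damped by the factor $1-q$, nearly dissipative. A quadratic game converts that control into a linear feedback. The damping costs $q$ and the resets cost $\epsilon/\sqrt q$, which balance at $q=\epsilon^{2/3}$. Using up an amount $\delta$ of input margin costs about $\bar\epsilon/\delta$. If the system has no margin, creating it costs a further $\delta$, which gives the square root.

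### B. Limits on Any Second Stage

**Theorem 2.** *Let $m=p=1$ and $|Q|,|S|,|R|\le1$. Suppose that $w(d,1)=0$ and $Qd+S\ne0$ for some $|d|\le1/2$. There are $c,\epsilon_0,\nu_0>0$, depending only on $w$, with the following property. For all $0<\epsilon\le\epsilon_0$ and $0\le\nu\le\nu_0$, some system satisfies Assumption 1 with $\phi(x)=x$ and has a model of error at most $\epsilon$, while every dissipative model $\hat M$ with this encoder has*
$$e(\hat M)\ge c\big(\epsilon^{2/3}+\min\{\sqrt\epsilon,\ \epsilon/\nu\}\big). \tag{5}$$
*Moreover, $\mathcal X$ is a convex polytope, and $f$ and $g$ are $3$-Lipschitz in $x$.*

**Remark 2.** Passivity corresponds to $d=0$. After rescaling, the theorem covers every scalar supply rate that depends on $y$ and satisfies Assumption 2. The system and its dimension depend on $\epsilon$. The bounds (4) and (5) agree up to constants when $\nu\ge\epsilon^{1/3}\sqrt L$. They differ by $O(L^{1/4})$ when $\nu=0$, and never by more than $O(\sqrt L)$. We do not know whether the logarithm is necessary.

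The same arguments determine the cost of stabilizing a Koopman matrix for an autonomous system.

**Corollary 1.** *Let $f:\mathcal X\to\mathcal X$ be any map, and let $0<\epsilon\le10^{-7}$. Suppose that $\|\phi(x)\|\le1$ and $\|\phi(f(x))-A\phi(x)\|\le\epsilon$ on $\mathcal X$. Then some Schur stable $\hat A$ satisfies $\|\phi(f(x))-\hat A\phi(x)\|\le16\epsilon^{2/3}$ on $\mathcal X$. For every sufficiently small $\epsilon$, there is such a triple $(f,\phi,A)$ for which every matrix of spectral radius at most $1$ has uniform residual at least $\epsilon^{2/3}/100$.*

### C. Computing the Perturbation

Set $H=(-Q)^{1/2}$ and
$$q=\epsilon^{2/3},\qquad\theta=1-q,\qquad\delta=\max\{\nu/2,\sqrt{\bar\epsilon}\},\qquad\kappa=\delta/(24\bar\epsilon)^2.$$
Consider maximizing $\operatorname{tr}X$ over symmetric $X$ subject to the linear matrix inequality
$$\begin{bmatrix}
X&XC'S&XA'&XC'H&X\\
S'CX&D'S+S'D+R+(\delta-\nu)I&B'&D'H&0\\
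AX&B&\theta^{-2}X+\kappa^{-1}I&0&0\\
HCX&HD&0&I&0\\
X&0&0&0&\epsilon^{-1}I
\end{bmatrix}\ge0. \tag{6}$$

**Proposition 1.** *Under the hypotheses of Theorem 1, this program has a unique maximizer $X$, and $X>0$. Theorem 1 holds with*
$$G=\theta\,(I+\theta^2\kappa^{-1}X^{-1})^{-1},\qquad
t=\begin{cases}0,&\nu>\sqrt{\bar\epsilon},\\ 2\delta/(\alpha+2\delta),&\text{otherwise.}\end{cases}$$

The program uses only the model, the supply rate, an upper bound $\epsilon$ on the error, and a lower bound $\nu$ on the margin, which may be zero. For Lipschitz systems and encoders, $\epsilon$ can be certified by dense sampling as in [1]. The samples must then cover $\mathcal X\times\mathcal U$ and include successor states.

**Remark 3.** The usual way to make the second stage convex is to weight the objective by the storage matrix [1], [2], [4]. This weighting can miss the optimal rate. Take $x^+=x$ on $[-1,1]$, $\phi(x)=x$, and $A=1+\epsilon$. Minimizing $|P(\hat A-A)|$ subject to $P>0$ and $P(1-\hat A^2)\ge\rho>0$ amounts to minimizing $(A-\hat A)/(1-\hat A^2)$ over $|\hat A|<1$. The minimizer is $\hat A=A-\sqrt{A^2-1}$. Its error is asymptotic to $\sqrt{2\epsilon}$, whereas Corollary 1 guarantees $O(\epsilon^{2/3})$.

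## IV. Case Study

We describe the two systems behind Theorem 2. Put
$$s=Qd+S,\qquad\nu_0=\min\{s^2,|s|/2048\},\qquad D=d+\nu/s.$$
For $\nu\le\nu_0$ we have $|D|\le3/4$ and
$$w(Du,u)=(2\nu+Q\nu^2/s^2)u^2\ge\nu u^2. \tag{7}$$
In both examples $\epsilon$ is sufficiently small.

**A dead zone followed by amplifiers.** Let $\beta=\max\{\sqrt\epsilon,32\nu/|s|\}\le1/64$, and choose $n$ with $\beta/\epsilon\le2^n<2\beta/\epsilon$. Write the state as $x_j=\omega_j\xi_j$, where $\omega_0=1/2$ and $\omega_j=2^{j-n-1}$ for $1\le j\le n$. With $\operatorname{dz}(a)=\operatorname{sign}(a)\max\{|a|-\beta,0\}$, define
$$\xi_0^+=\beta u,\qquad\xi_1^+=\operatorname{dz}(\xi_0),\qquad\xi_j^+=\xi_{j-1}\ \ (2\le j\le n),\qquad y=Du+\xi_n/4.$$
Let $V=|\operatorname{dz}(\xi_0)|+\sum_{j=1}^n|\xi_j|$ and $\mathcal X=\{x:|\xi_0|\le1,\ V\le1\}$.

Then $V^+=V-|\xi_n|$, so $\mathcal X$ is invariant. On it, $\|x\|\le1$, $|y|\le1$ and $|w(y,u)-w(Du,u)|\le|\xi_n|$. Together with (7), this gives (1). The system is $2$-Lipschitz in $x$.

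Replacing $\operatorname{dz}$ by the identity gives a model of error $\omega_1\beta\le\epsilon$. The true system blocks the small signal $\beta u$ and passes large initial states. A linear model cannot do both, and this will force an error of order $\epsilon/\beta$.

**An expanding rotation confined to a polytope.** By the prime number theorem for progressions, there is a prime $T\equiv1\pmod4$ in $[2\epsilon^{-2/3},4\epsilon^{-2/3}]$. Index $\mathbb R^T$ by $0,\dots,T-1$ cyclically, and let $\Gamma e_j=e_{j+1}$. Let $\Xi$ be the Paley matrix, whose $(i,j)$ entry is the Legendre symbol of $i-j$ modulo $T$. It is symmetric, has trace zero, commutes with $\Gamma$, and satisfies $\Xi^2=TI-\mathbf 1\mathbf 1'$. Its eigenspace $\mathcal E$ for $\sqrt T$ therefore has dimension $N=(T-1)/2$, and the orthogonal projection $\Pi$ onto $\mathcal E$ commutes with $\Gamma$. Put
$$r=2^{1/N},\qquad A=r\Gamma|_{\mathcal E},\qquad\mathcal X=\{\Pi\xi:|\xi_j|\le r^j,\ 0\le j<T\}.$$
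Since $\Xi$ has entries in $\{0,\pm1\}$,
$$\sqrt T\,\Pi e_j=\Pi\Xi e_j\in\mathcal X\quad\text{for all }j. \tag{8}$$

Let $\Delta$ be diagonal with entries $\Delta_j=4\sqrt T(1+2^{-j}T)$. Equip $\mathcal E$ with the inner product norm
$$\|x\|_*=\min\{\|a\|:\Pi\Delta a=x\},$$
and identify it isometrically with $\mathbb R^N$. Since $r^j\le4$, the set $\mathcal X$ lies in the unit ball. Since $\Delta_j\le2\Delta_{j+1}$ cyclically, $\|A\|_*\le2r\le3$.

Let $f(x,u)$ be the point of $\mathcal X$ nearest to $Ax$ in this norm, and let $y=Du$. This system is $3$-Lipschitz and satisfies (1) with $V=0$. If $\xi$ lies in the box defining $\mathcal X$, so does $r\Gamma\xi$ once its zeroth coordinate, of size at most $6$, is set to zero. Hence $(A,0,0,D)$ has error at most $6/\Delta_0\le\epsilon$. However, $|\det A|=2$, and (8) will show that halving the determinant costs an error of order $1/T$.

## V. Conclusions

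Under boundedness assumptions, an accurate Koopman model of a dissipative system can always be made strictly dissipative, with its encoder fixed, at a loss of accuracy that is independent of the lifting dimension. The optimal worst-case exponent for the uniform one-step error is $1/2$ without a margin and $2/3$ with a fixed small margin. One semidefinite program attains both. It remains open whether the logarithm in (4) can be removed, and what the corresponding rates are for multi-step errors and bilinear models.

## Appendix

Until the proof of Theorem 2, the hypotheses of Theorem 1 are in force. Subtracting a constant, we assume $\inf V=0$. Define the quadratic form
$$\ell(z,u)=\epsilon\|z\|^2+\nu\|u\|^2-w(Cz+Du,u).$$
Because $Q\le0$, it is convex in $z$ and $\ell(z,0)\ge\epsilon\|z\|^2$.

On $\mathcal X\times\mathcal U$ we have $\|C\phi(x)+Du\|\le2$. Comparing the inputs $u$ and $-u$ at one state gives $\|B\|,\|D\|\le1+\epsilon\le2$. The supplies of the true and predicted outputs differ by at most $5\epsilon$, so (1) gives
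$$\ell(\phi(x),u)\le6\epsilon+V(x)-V(f(x,u))\qquad(\|u\|\le1). \tag{9}$$
Expanding $\ell$ and using $\|C\phi(x)\|,\|D\|\le2$ gives
$$\ell(\pm\phi(x),u)\le\ell(\pm\phi(x),0)+22\|u\|^2\qquad(\|u\|>1). \tag{10}$$
We work with the auxiliary system
$$z_{i+1}=\theta(Az_i+Bu_i+v_i),\qquad0\le i<n. \tag{11}$$

**Lemma 1.** *Let $u=(u_0,\dots,u_{n-1})$ be a sequence in $\mathbb R^m$.*

*(a) If $\|u\|\le1/6$ and $z_0=\phi(\bar x)$ with $\bar x\in\mathcal X$, some $v$ in (11) gives $\sum_{i<n}\ell(z_i,u_i)\le2$ and $\|v\|^2\le9q^2$.*

*(b) If $z_0=0$, some $v$ in (11) gives $\sum_{i<n}\ell(z_i,u_i)\le64\epsilon L\|u\|^2$ and $\|v\|^2\le72\bar\epsilon^2\|u\|^2$.*

*Proof.* In case (b), assume by homogeneity that $\|u\|^2=1/(8L)$, and choose $\bar x$ with $V(\bar x)\le\epsilon$.

*Excitation.* Let $\zeta_k$, $k\in\mathbb Z$, be independent, equal to $1$ and $-1$ with probability $q/2$ each, and zero otherwise. In case (a), put $\chi_k=\zeta_k$. In case (b), let $\chi_k$ be independent uniform signs, independent of $\zeta$. Let $\eta=\mathbb E\chi_0^2$, which is $q$ or $1$ respectively. Define
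$$U_k=\sum_{i<n}\chi_{k-i}u_i,\qquad\bar U_k=U_k\,\mathbf 1_{\{\|U_k\|\le1\}}.$$

We bound the tail by the hyperbolic cosine method [15]. Convexity of $\tau\mapsto\cosh\sqrt\tau$ gives, for vectors $a$ and $b$,
$$\cosh\|a+b\|+\cosh\|a-b\|\le2\cosh\|a\|\cosh\|b\|.$$
By induction on the number of summands,
$$\mathbb E\cosh(4L\|U_k\|)\le\prod_{i<n}\big[1+\eta(\cosh(4L\|u_i\|)-1)\big].$$
In case (b), this is at most $\exp(8L^2\|u\|^2)=1/\epsilon$. In case (a), superadditivity of $\cosh\sqrt\tau-1$ bounds it by $\exp(q\cosh(2L/3))\le\exp(1)\le1/\epsilon$. For $\tau\ge1$ we have $\tau^2\le\exp(4L(\tau-1))\le2\epsilon^4\cosh(4L\tau)$. Therefore
$$\mathbb E\|U_k-\bar U_k\|^2\le2\epsilon^3\le\epsilon^2. \tag{12}$$

*Resets.* Define a sign $\sigma_k$ and a state $x_k$ by
$$(\sigma_{k+1},x_{k+1})=\begin{cases}(\zeta_{k+1},\bar x),&\zeta_{k+1}\ne0,\\(\sigma_k,f(x_k,\sigma_k\bar U_k)),&\zeta_{k+1}=0.\end{cases}$$
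Almost surely a reset precedes every time, so this defines a stationary causal process. It takes countably many values, so no measurability of $f$, $\phi$ or $V$ is needed. Put
$$Z_k=\sigma_k\phi(x_k),\qquad W_k=\sigma_k\phi(f(x_k,\sigma_k\bar U_k))-AZ_k-BU_k.$$
Then
$$Z_{k+1}=\zeta_{k+1}\phi(\bar x)+(1-\zeta_{k+1}^2)(AZ_k+BU_k+W_k). \tag{13}$$
We have $\|W_k\|\le\epsilon+2\|U_k-\bar U_k\|$. Stationarity and $V\ge0$ give
$$\mathbb EV(x_0)=\mathbb EV(x_1)\le qV(\bar x)+\mathbb EV(f(x_0,\sigma_0\bar U_0)).$$
Since $\ell$ is even, (9), (10) and (12) now yield
$$\mathbb E\|W_0\|^2\le9\epsilon^2,\qquad\mathbb E\,\ell(Z_0,U_0)\le7\epsilon+qV(\bar x). \tag{14}$$

*Correlation.* Define $z_i=\mathbb E[\chi_0Z_i]/\eta$ and $v_i=\mathbb E[\chi_0W_i]/\eta$, and note that $u_i=\mathbb E[\chi_0U_i]/\eta$. By (13), $z_0=\phi(\bar x)$ in case (a). In case (b), $\chi_0$ is independent of $Z_0$, so $z_0=0$. For $i\ge0$, $\zeta_{i+1}$ is independent of everything up to time $i$, so (13) implies (11).

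By stationarity, $z_i$ and $v_i$ are the coefficients of $Z_0$ and $W_0$ along the orthogonal variables $\chi_{-i}$. Bessel's inequality gives $\eta\|v\|^2\le9\epsilon^2$. The remainder $Z^\perp=Z_0-\sum_{i<n}\chi_{-i}z_i$ is orthogonal to these variables, and $U_0$ is a linear combination of them. Hence
$$\mathbb E\,\ell(Z_0,U_0)=\eta\sum_{i<n}\ell(z_i,u_i)+\mathbb E\,\ell(Z^\perp,0)\ge\eta\sum_{i<n}\ell(z_i,u_i).$$
By (14), in case (a) the sum is at most $7\epsilon^{1/3}+1\le2$, and $\|v\|^2\le9\epsilon^2/q=9q^2$. In case (b) the sum is at most $8\epsilon$, and $\|v\|^2\le9\epsilon^2$. These are the claimed bounds. ∎

For $P\ge0$, put $\Lambda(P)=\theta^2P(I+\theta^2P/\kappa)^{-1}$, so that
$$\|a\|^2_{\Lambda(P)}=\min_v\big\{\kappa\|v\|^2+\|\theta(a+v)\|_P^2\big\}. \tag{15}$$
The map $\Lambda$ is continuous and monotone.

**Lemma 2.** *The inequality*
$$\ell(z,u)-\delta\|u\|^2+\|Az+Bu\|^2_{\Lambda(P)}\le\|z\|_P^2\quad\text{for all }z,u \tag{16}$$
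*has a least positive semidefinite solution $P$. It satisfies $P\ge\epsilon I$ and*
$$\|\phi(x)\|_P^2\le2+72/\delta+18\kappa q^2\qquad(x\in\mathcal X). \tag{17}$$

*Proof.* Along (11) with $z_0=z$, define
$$J_n(z,u)=\min_v\sum_{i<n}\big[\ell(z_i,u_i)+\kappa\|v_i\|^2-\delta\|u_i\|^2\big].$$
The sum is convex in $(z,v)$ and strictly convex in $v$. Thus $J_n$ is a quadratic form in $(z,u)$ that is convex in $z$. For $\epsilon\le10^{-7}$ we have $64\epsilon L\le\sqrt{\bar\epsilon}/4\le\delta/4$, and by definition $144\kappa\bar\epsilon^2=\delta/4$. Lemma 1(b) therefore gives $J_n(0,u)\le-\delta\|u\|^2/2$. So $J_n$ is strictly concave in $u$, and $\max_uJ_n(z,u)=\|z\|^2_{P_n}$ for some $P_n\ge0$, with $P_0=0$.

For fixed $z$ and $u_0$, the quadratic function
$$\kappa\|v_0\|^2+J_n\big(\theta(Az+Bu_0+v_0),(u_1,\dots,u_n)\big)$$
is strictly convex in $v_0$ and strictly concave in $(u_1,\dots,u_n)$. It has a saddle point, so the minimum and maximum can be exchanged. This gives
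$$\|z\|^2_{P_{n+1}}=\max_{u_0}\big\{\ell(z,u_0)-\delta\|u_0\|^2+\|Az+Bu_0\|^2_{\Lambda(P_n)}\big\}. \tag{18}$$
Since $P_1\ge\epsilon I$, monotonicity of $\Lambda$ shows that $P_n$ is nondecreasing. By induction, every positive semidefinite solution of (16) dominates every $P_n$.

To bound $P_n$, fix $z$. Given $u$, take $v$ from Lemma 1(b) and subtract $Az$ from $v_0$. From time $1$ onward, the trajectory from $z$ then equals the one in that lemma. The first stage cost changes by at most $c_z(1+\|u\|)$, with $c_z$ independent of $n$ and $u$. Hence $J_n(z,u)\le c_z(1+\|u\|)-\delta\|u\|^2/2$. Thus $P_n$ converges, and by (18) its limit $P$ is the least solution of (16).

To prove (17), fix $u$ and put $\lambda=\max\{1,6\|u\|\}$. Apply both parts of Lemma 1 to $u/\lambda$, obtaining $(z^a,v^a)$ from $\phi(x)$ and $(z^b,v^b)$ from $0$. Then
$$(z,v)=(z^a,v^a)+(\lambda-1)(z^b,v^b)$$
solves (11) from $\phi(x)$ with input $u$. Homogeneity of $\ell$ and its convexity in $z$ give
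$$\ell(z_i,u_i)\le\lambda\,\ell(z_i^a,u_i/\lambda)+\lambda(\lambda-1)\,\ell(z_i^b,u_i/\lambda).$$
Consequently,
$$\sum_{i<n}\ell(z_i,u_i)\le2\lambda+\tfrac\delta4\|u\|^2,\qquad\kappa\|v\|^2\le18\kappa q^2+\tfrac\delta4\|u\|^2.$$
It follows that $J_n(\phi(x),u)\le2+12\|u\|-\delta\|u\|^2/2+18\kappa q^2$. Maximizing over $u$ and letting $n\to\infty$ gives (17). ∎

*Proof of Theorem 1 and Proposition 1.* Let $P$ be given by Lemma 2. For $X>0$ we have $\Lambda(X^{-1})=(\theta^{-2}X+\kappa^{-1}I)^{-1}$. Replacing $z$ by $Xz$ and taking a Schur complement shows that (6) holds exactly when $X^{-1}$ solves (16). So $P^{-1}$ is feasible and dominates every positive definite feasible matrix. For any feasible $X$, the matrix $(X+P^{-1})/2$ is feasible and positive definite, whence $X\le P^{-1}$. The unique maximizer is therefore $P^{-1}$, and $0<G<I$.

With $a=Az+Bu$, the minimizer $v$ in (15) satisfies $\theta(a+v)=Ga$. Thus (16) reads
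$$\|Ga\|_P^2-\|z\|_P^2+\kappa\|v\|^2\le w(Cz+Du,u)-\epsilon\|z\|^2-(\nu-\delta)\|u\|^2. \tag{19}$$
For $z=\phi(x)$ and $u\in\mathcal U$, the right side is at most $6$. By (17) and $\delta\le1$, we get $\kappa\|v\|^2\le80/\delta+18\kappa q^2$, and so $\|v\|\le215\bar\epsilon/\delta+5q$. Hence
$$\|\phi(f(x,u))-Ga\|\le q+\epsilon+\|v\|\le7q+430\min\{\sqrt{\bar\epsilon},\bar\epsilon/\nu\}.$$

If $\nu>\sqrt{\bar\epsilon}$, then $\nu>\delta$. By (19), the model $(GA,GB,C,D)$ is strictly dissipative, and its output error is still at most $\epsilon$.

Otherwise $\delta=\sqrt{\bar\epsilon}=\min\{\sqrt{\bar\epsilon},\bar\epsilon/\nu\}$ and $t\alpha=2\delta(1-t)$. Concavity of $w$ in its first argument gives
$$w\big((1-t)\tilde y+tD_0u,\,u\big)\ge(1-t)\big[w(\tilde y,u)+2\delta\|u\|^2\big].$$
Multiplying (19) by $1-t$ shows that (3) satisfies (2) with storage matrix $(1-t)P$, $\rho=(1-t)\epsilon$ and $\mu=(1-t)(\nu+\delta)$. Its output error is at most
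$$\epsilon+t(1+\|D_0\|)\le\epsilon+2\delta(1+\|D_0\|)/\alpha.$$
This proves (4). ∎

The lower bounds use an elementary determinant estimate.

**Lemma 3.** *If $Y$ is a real square matrix and $\gamma(Y):=\sum_i\max_j|Y_{ij}|<1$, then $\det(I+Y)\ge1-\gamma(Y)$.*

*Proof.* The absolute column sums of $Y$ are at most $\gamma(Y)$, so its spectral radius is less than $1$. Expanding the trace gives $|\operatorname{tr}Y^k|\le\gamma(Y)^k$. Therefore
$$\det(I+Y)=\exp\sum_{k\ge1}\frac{(-1)^{k+1}}{k}\operatorname{tr}Y^k\ge1-\gamma(Y).\qquad∎$$

*Proof of Theorem 2.* Section IV verified the stated properties of both systems. It remains to bound the error of a dissipative model $\hat M=(\hat A,\hat B,\hat C,\hat D)$.

*First system.* Suppose that $e(\hat M)\le\epsilon/(64\beta)$. Since $\beta\le1/64$, its predictions differ from those of the model in Section IV by at most $\tau=\epsilon/(32\beta)\le\beta/32$.

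Express both models in the coordinates $\xi$, and test at $(\xi,u)=(e_j,0)$ and $(0,1)$. Their entries differ by at most $\tau/\omega_j$ in state row $j$, and by at most $\tau$ in the output row. In particular, $h=\hat D-d$ satisfies $|h|\le\nu/|s|+\tau\le\beta/16$. Consider
$$K=\begin{bmatrix}\hat A&\hat B\\\hat C&h\end{bmatrix}.$$
Divide its first row by $\beta$ and multiply its last row by $4$. The result is a cyclic permutation matrix plus a matrix $Y$ with
$$\gamma(Y)\le\frac{2\tau}\beta+2^{n+1}\tau+\frac\beta4\le\frac1{16}+\frac18+\frac14<\frac12.$$
Permuting columns does not change $\gamma$, so Lemma 3 gives $|\det K|>\beta/8>|h|$.

If $h=0$, then (2) at $(z,u)=(0,1)$ gives $\|\hat B\|_P^2\le w(d,1)=0$. The last column of $K$ then vanishes, a contradiction. If $h\ne0$, the feedback $u=-\hat Cz/h$ produces the output $du$, and hence zero supply. By (2), $\hat A-\hat B\hat C/h$ does not increase the $P$-norm. Thus
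$$|\det K|=|h|\,|\det(\hat A-\hat B\hat C/h)|\le|h|,$$
again a contradiction. We conclude that
$$e(\hat M)>\frac{\epsilon}{64\beta}=\min\Big\{\frac{\sqrt\epsilon}{64},\ \frac{|s|\epsilon}{2048\,\nu}\Big\}. \tag{20}$$

*Second system.* Setting $u=0$ in (2) shows that $\hat A$ has spectral radius at most $1$, so $|\det\hat A|\le1$. Let $\tau=e(\hat M)+\epsilon$. The minimizer in the definition of $\|x\|_*$ is linear in $x$. Hence $\hat A-A=\Pi\Delta F$ for a linear map $F:\mathcal E\to\mathbb R^T$ with $\|Fx\|\le\tau$ on $\mathcal X$. Sylvester's identity gives
$$|\det\hat A|=2\,|\det(I+Y)|,\qquad Y=FA^{-1}\Pi\Delta.$$
Column $j$ of $Y$ is $r^{-1}\Delta_jF\Pi e_{j-1}$. By (8), its norm is at most $\Delta_j\tau/\sqrt T$. Summing over $j$ gives $\gamma(Y')\le12T\tau$. If $12T\tau<1/2$, Lemma 3 would give $|\det\hat A|>1$. So, for sufficiently small $\epsilon$,
$$e(\hat M)\ge\frac1{24T}-\epsilon\ge\frac{\epsilon^{2/3}}{96}-\epsilon\ge\frac{\epsilon^{2/3}}{100}. \tag{21}$$

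Choosing the system with the larger of the bounds (20) and (21) proves (5). ∎

*Proof of Corollary 1.* Add a scalar input that does not affect the state. Take $y=u$, $w=yu$, $V=0$ and $\nu=\alpha=D_0=1$, and apply Theorem 1 to $(A,0,0,1)$. Strict dissipativity makes $GA$ Schur stable. For $\epsilon\le10^{-7}$, its residual is at most $7\epsilon^{2/3}+430\bar\epsilon\le16\epsilon^{2/3}$. The lower bound follows from the proof of (21), which uses only the state residual and $|\det\hat A|\le1$. ∎

## References

[1] Y. Xu, S. Sivaranjani, and V. Gupta, "Learning neural Koopman operators with dissipativity guarantees," arXiv:2509.07294, 2025.

[2] S. L. Lacy and D. S. Bernstein, "Subspace identification with guaranteed stability using constrained optimization," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[3] S. Grivet-Talocia and B. Gustavsen, *Passive Macromodeling: Theory and Applications*. Wiley, 2015.

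[4] K. Hara, M. Inoue, and N. Sebe, "Learning Koopman operator under dissipativity constraints," arXiv:1911.03884, 2019.

[5] G. Mamakoukas, I. Abraham, and T. D. Murphey, "Learning stable models for prediction and control," arXiv:2005.04291, 2020.

[6] S. Sivaranjani, E. Agarwal, and V. Gupta, "Data-driven identification of dissipative linear models for nonlinear systems," arXiv:1907.12640, 2019.

[7] M. Ehrhardt and A. Zinihi, "Convex structure-preserving EDMD: Passive Koopman matrices as $Q$-contractions," arXiv:2611.27730, 2026.

[8] M. Xia, P. J. Antsaklis, V. Gupta, and F. Zhu, "Passivity and dissipativity analysis of a system and its approximation," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] W. Jongeneel, T. Sutter, and D. Kuhn, "Efficient learning of a linear dynamical system with stability guarantees," arXiv:2102.03664, 2021.

[10] H. Tanaka and T. Katayama, "Stochastic subspace identification guaranteeing stability and minimum phase," in *Proc. IFAC World Congress*, 2005.

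[11] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[12] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

[13] E. Gluskin, M. Meyer, and A. Pajor, "Zeros of analytic functions and norms of inverse matrices," *Israel J. Math.*, vol. 87, 1994.

[14] H. Queffélec, "Sur un théorème de Gluskin–Meyer–Pajor," *C. R. Acad. Sci. Paris Sér. I*, vol. 317, 1993.

[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
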